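# A generic Vlasov–Poisson plasma remembers the currents in its field coils

Claude

*Autonomous unpublished manuscript*

**Abstract.** A three dimensional Vlasov–Poisson plasma is driven by $N$ fixed magnetic field coils. We ask whether two different histories of currents can lead to the same final distribution function. The coil fields are assumed to be smooth and locally linearly independent, as is the case for disjoint smooth closed wires. For a residual set of initial data supported in a given bounded domain, we prove that an arbitrarily small nonzero piece of one snapshot determines the elapsed time and all the currents. This holds simultaneously for all square integrable currents and all final times. For a residual set of $C^k$ data, $2\le k<\infty$, a complete snapshot even determines an arbitrary spatially smooth magnetic field on the region swept out by the plasma. For the generic initial data above, the optimal control problem of Knopf and Weber therefore has a unique solution for generic targets, on any time interval and with or without regularization. Counterexamples show that injectivity can fail for exceptional data, and that it can fail for all data if the Coulomb interaction is dropped.

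*Keywords: Vlasov–Poisson equation, control-to-state operator, inverse problem with a single measurement, optimal control with PDE constraints.*

MSC Classification: 35Q83, 35R30, 49J20.

## 1 Introduction

A collisionless plasma with one species of particles in an external magnetic field $B=B(t,x)$ is governed by the Vlasov–Poisson system

$$\partial_tf+v\cdot\partial_xf+(E_f+v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\mathring f. \tag{1.1}$$

The unknown $f=f(t,x,v)\ge0$ is the particle density on the phase space $\mathbb R^6$. It generates the charge density $\rho=\int f\,dv$, the potential $\psi_f=|\cdot|^{-1}*\rho$ and the electric field

$$E_f=-\partial_x\psi_f=\mathcal E*\rho,\qquad \mathcal E(x):=\frac{x}{|x|^3}.$$

For $B=0$, global classical solutions were constructed by K. Pfaffelmoser [17] and by P.-L. Lions and B. Perthame [16]. Fields that are only square integrable in time were treated by P. Knopf [10].

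P. Knopf and J. Weber [11] considered fields produced by $N$ fixed coils,

$$B(u)(t,x)=\sum_{i=1}^Nu_i(t)\,m_i(x),\qquad m_i(x)=\int c_i(y)\times\mathcal E(x-y)\,dy. \tag{1.2}$$

Here $c_i$ describes the shape of the $i$-th coil and $u_i$ is its current. Writing $f_u$ for the corresponding solution, they minimized

$$\mathcal J(u)=\frac12\|f_u(T)-f_d\|_{L^2}^2+\sum_{i=1}^N\frac{\lambda_i}2\|u_i\|_{L^2(0,T)}^2 \tag{1.3}$$

under box constraints. They obtained existence, optimality conditions of first and second order, and uniqueness if $T/\min_i\lambda_i$ is small.

The tracking term in (1.3) sees the currents only through the single function $f_u(T)$. This leads to our question: *can two different histories of currents produce the same final state?* In control theory one is used to having many ways of reaching a given state. For non-interacting particles in a solenoid this is indeed so (Section 5.5). We show that the Coulomb interaction changes the answer. For initial data that are generic in the sense of Baire, we prove the following.

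- If the coils are smooth and locally linearly independent, and $f_u(T)=f_{\tilde u}(\tilde T)\not\equiv0$ on some open subset of phase space, then $T=\tilde T$ and $u=\tilde u$ (Theorem 5.3).
- For data of class $C^k$, $2\le k<\infty$, the complete final state determines any spatially smooth field wherever and whenever the plasma was present. In particular, no such field can bring the plasma back to an earlier state (Theorem 5.2).
- For coils as in the first item, any $T>0$ and any $\lambda_i\ge0$, the optimal control is unique for generic $f_d$ (Corollary 5.4).

Only the initial datum, and in the last item the target, has to be generic. There are no exceptional currents and no smallness conditions. We do not prove a rate of stability.

The proof has three parts. A generic datum contains tiny lumps of charge everywhere. The effect of their self-repulsion is described by a kernel $W$, which is an integral over the whole past, and equal snapshots force equal kernels (Section 4). Next, contributions to $W$ from different times cannot cancel, because the flow preserves oriented volume and the space dimension is odd. Two histories with the same kernels then turn out to differ only by a change of time and a moving affine frame (Sections 3 and 5.1). Finally, such a frame cannot start to move, since a magnetic field exerts no force on a point at rest.

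We close with some related work. Controllability of the Vlasov–Poisson system by source terms was studied by O. Glass [7] and by O. Glass and D. Han-Kwan [8]. For numerical magnetic control see [2, 4]. The closest uniqueness result we know is due to S. Le Bouédec [15], who shows in an analytic framework that the map from an external electric potential to the charge density is injective. There the density is observed over time, not at one instant. R.-Y. Lai, Q. Li and W. Sun [14] recover a stationary doping profile from many boundary measurements. We know of no earlier injectivity result for $u\mapsto f_u(T)$.

Several of our ideas have precedents. That a nonlinearity can make an inverse problem solvable was shown by Y. Kurylev, M. Lassas and G. Uhlmann [13]; see [3] for a kinetic equation, and [12] for the recovery of a geometry from information on which trajectories meet. T. Helin, M. Lassas and L. Oksanen [9] pack infinitely many experiments for the wave equation into a single one. The curves $\Lambda$ of Section 3 are non-symplectic versions of the Jacobi curves of A. Agrachev and R. Gamkrelidze [1]. Generic uniqueness of optimal controls for ordinary differential equations is studied in [5].

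## 2 Notation and preliminaries

We fix $\beta>3$ and write $z=(x,v)$. Open balls in $\mathbb R^3$ or $\mathbb R^6$ are denoted by $\mathcal K_\varrho(\cdot)$. Currents and fields on $[0,T]$ are extended by zero to later times. A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets. Such a set is dense.

**Definition 2.1.** A field $B$ is **regular** if $B\in L^2(0,\infty;W^{r,\beta}(\mathbb R^3;\mathbb R^3))$ for every $r\in\mathbb N$. The coils are **smooth** if $m_i\in W^{r,\beta}$ for all $i$ and $r$. They are **independent in an open set** $G\subset\mathbb R^3$ if the restrictions of $m_1,\dots,m_N$ to every nonempty open subset of $G$ are linearly independent.

Smoothness is more than the assumption $m_i\in W^{2,\beta}$ of [11]. Both conditions hold for ordinary coils.

**Proposition 2.2.** *Let $c_1,\dots,c_N\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ be divergence-free. Suppose that their supports are pairwise disjoint smoothly embedded solid tori, and that each $c_i$ has nonzero flux through a meridian disc of its torus. Then the coils (1.2) are smooth and independent in $\mathbb R^3$.*

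**Proof.** The field $m_i$ is of class $C^\infty$, and it is $O(|x|^{-2})$ together with all its derivatives. It is harmonic outside $\operatorname{supp}c_i$ and satisfies $\nabla\times m_i=4\pi c_i$.

Suppose that $m=\sum\theta_im_i$ vanishes on a nonempty open set. Taking the curl shows that this set misses every torus with $\theta_i\ne0$. The complement of these tori is connected and $m$ is harmonic there, so $m$ vanishes on the closure of this complement. Stokes' theorem on the meridian discs gives $\theta=0$. ∎

We use the following result of [10], in the form given in [11, Props. 2.2 and 2.3(b)].

**Proposition 2.3.** *Let $0\le\mathring f\in C^2_c(\mathbb R^6)$ and $T,K>0$. For $\|B\|_{L^2(0,T;W^{2,\beta})}\le K$, problem (1.1) has a unique strong solution $f_B$. It belongs to $W^{1,2}(0,T;C_b)\cap C([0,T];C^1_b)$, and $\operatorname{supp}f_B(t)\subset\mathcal K_R(0)$ with $R$ depending only on $\mathring f,T,K,\beta$. If $B_j\rightharpoonup B$ within this set of fields, then $f_{B_j}\rightharpoonup f_B$ in $W^{1,2}(0,T;L^2)$ along a subsequence.*

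Given a solution $f$, we put $E=E_f$ and $F=E+v\times B$. Let $Z_t=(X_t,V_t)$ be the flow of $\dot x=v$, $\dot v=F$ with $Z_0=\mathrm{id}$. Then $\det\partial_zZ_t=1$ and $f(t)\circ Z_t=\mathring f$. Objects belonging to a second field $\tilde B$ and the same datum carry a tilde.

**Proposition 2.4.** *Let $r\ge2$, $0\le\mathring f\in C^r_c$ and $B\in L^2(0,T;W^{r+1,\beta})$. Suppose that $\operatorname{supp}f(t)\subset\mathcal K_R(0)$ for $t\le T$. Then $f(t)$ and $E(t)$ are bounded in $C^r_b$, and $Z_t^{\pm1}$ are bounded in $C^r_b(\mathcal K_{R'}(0))$ for every $R'$. The bounds depend only on $r,\beta,T,R,R'$ and on upper bounds for the above norms of $\mathring f$ and $B$. The $z$-derivatives of $Z_t(z)$ up to order two are continuous in $(t,z)$.*

**Proof.** The density $\rho$ is bounded and has bounded support, so $E$ is bounded and log-Lipschitz. Hence characteristics starting in a bounded set stay in a bounded set, and Osgood's lemma gives local Hölder bounds for $Z_t^{\pm1}$. Thus $\rho(t)$ is bounded in $C^{0,\gamma}$ for some $\gamma\in(0,1-3/\beta]$ depending only on the listed quantities. Recall that $W^{r+1,\beta}\subset C_b^{r,\gamma}$.

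Suppose that $\rho(t)$ is bounded in $C^{j-1,\gamma}$, where $1\le j\le r$. Schauder's estimate bounds $E(t)$ in $C^{j,\gamma}$, and the variational equations bound $Z_t^{\pm1}$ locally in $C^{j,\gamma}$. So $f(t)=\mathring f\circ Z_t^{-1}$ is bounded in $C^{j,\gamma}$ if $j<r$, and in $C^r$ if $j=r$. Induction gives the bounds. The last assertion follows from the continuity of $Z$ and its uniform local $C^{2,\gamma}$ bound. ∎

We also need three elementary inequalities. If $q$ is supported in $\mathcal K_R(0)\subset\mathbb R^6$, then

$$\|E_q\|_\infty+\|E_q\|_{L^4}\le C_R\|q\|_{L^4}, \tag{2.1}$$

since $\mathcal E\in L^{4/3}_{\rm loc}$ and $\mathcal E$ decays like $|x|^{-2}$. Next,

$$|\mathcal E(x)-\mathcal E(y)|\le C|x-y|^{1/2}\big(|x|^{-5/2}+|y|^{-5/2}\big). \tag{2.2}$$

Finally, for a function $H$ on $\mathcal K_\ell(z)\subset\mathbb R^6$, Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give

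$$|H(z)|\le C_r\big(\ell^{-3/2}\|H\|_{L^4(\mathcal K_\ell(z))}+\ell^r\|\partial^rH\|_{L^\infty(\mathcal K_\ell(z))}\big). \tag{2.3}$$

## 3 The interaction kernel along a characteristic

**Definition 3.1.** A **Jacobi path** on a compact interval $I$ is a map $J\in C^1(I;\mathbb R^{3\times6})$ such that $M_t:=\binom{J_t}{\dot J_t}$ has determinant one. Let $P_t\in\mathbb R^{6\times3}$ consist of the last three columns of $M_t^{-1}$. We set

$$\Lambda_t:=\ker J_t=\operatorname{ran}P_t,\qquad W_I(\xi):=\int_IP_t\,\mathcal E(J_t\xi)\,dt,\quad\xi\in\mathbb R^6,$$

and call $W_I$ the **interaction kernel**.

The kernel is locally integrable and homogeneous of degree $-2$. It is continuous outside the closed cone $\Sigma=\bigcup_{t\in I}\Lambda_t$.

For a solution of (1.1) with $C^2_c$ datum and regular field, $J_t(z):=\partial_zX_t(z)$ is a Jacobi path with $M_t(z)=\partial_zZ_t(z)$. We write $\Lambda_t(z)$ for its planes and $W_t(z)$ for its kernel over $[0,t]$. The plane $\Lambda_t(z)$ is tangent to the set of particles that are at the same place as the particle $z$ at time $t$. By (2.2), $\langle W_t(z),\eta\rangle:=\int W_t(z)(\xi)\,\eta(\xi)\,d\xi$ is continuous in $(t,z)$ for every test function $\eta$.

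If $J_t\xi=J_{t'}\xi=0$ with $t<t'$, then $\dot J_\theta\xi$ has mean zero on $[t,t']$. Hence $|M_t\xi|\le\sup_\theta|\dot J_\theta-\dot J_t|\,|\xi|$. So there is $\delta_0>0$ such that

$$\Lambda_t\cap\Lambda_{t'}=\{0\}\qquad\text{for }0<|t-t'|\le\delta_0. \tag{3.1}$$

For the paths $J_t(z)$, the number $\delta_0$ is uniform for $(t,z)$ in bounded sets.

Over longer times the curve $\Lambda$ may cross or retrace itself. Nevertheless, no part of it can be erased from the kernel.

**Proposition 3.2.** *Let $J,\tilde J$ be Jacobi paths on $I,\tilde I$, where $I$ has positive length. Then $W_I\neq0$. If $W_I=\tilde W_{\tilde I}$ almost everywhere, then for every $t\in I$ there is $s\in\tilde I$ with $\Lambda_t=\tilde\Lambda_s$.*

**Proof.** *Step 1: For any three dimensional subspace $\Pi$, the points of $\Pi$ that lie in some $\Lambda_t\ne\Pi$ form a null set in $\Pi$.*

Two planes in $\Pi$ meet nontrivially. By (3.1), there are therefore only finitely many $t$ with $\dim(\Pi\cap\Lambda_t)\ge2$. If the dimension is one at $t_1$, two rows of $J_{t_1}|_\Pi$ are independent. For $t$ near $t_1$, the common kernel of these rows is a line which is $C^1$ in $t$ and contains $\Pi\cap\Lambda_t$. These lines fill a null set, and countably many such neighbourhoods suffice.

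*Step 2: A retraced arc is retraced in the same direction.*

Fix $t_0$, and let $t_0,\dots,t_n$ be the finitely many times with $\Lambda_{t_j}=\Lambda_{t_0}$. Then

$$M_{t_j}M_{t_0}^{-1}=\begin{pmatrix}A_j&0\\ *&D_j\end{pmatrix},\qquad\det A_j\det D_j=1.$$

Parametrize the subspaces near $\Lambda_{t_0}$ as $\{M_{t_0}^{-1}(Qv,v):v\in\mathbb R^3\}$ with $Q\in\mathbb R^{3\times3}$. In this chart of the Grassmannian, $\Lambda$ has velocity $-A_j^{-1}D_j$ at $t_j$. In particular, it has velocity $-\mathrm{Id}$ at $t_0$.

If these two velocities are linearly independent, $(t_0,t_j)$ is an isolated point of $\{(t,t'):\Lambda_t=\Lambda_{t'}\}$. There are only countably many isolated points. So for all but countably many $t_0$ we have $A_j=\sigma_jD_j$ with $\sigma_j\in\mathbb R$ for every $j$. Since $\sigma_j^3(\det D_j)^2=1$, every $\sigma_j$ is positive.

*Step 3: For such $t_0$, the kernel $W_I$ is essentially unbounded near almost every $\xi_0\in\Lambda_{t_0}$.*

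By Step 1 we may assume that $\xi_0\neq0$ and that $\xi_0\in\Lambda_t$ only for $t=t_0,\dots,t_n$. Write $\xi_0=M_{t_0}^{-1}(0,w)$, choose a unit vector $b\perp w$, and put $\xi_\delta=M_{t_0}^{-1}(\delta b,w)$ for $\delta>0$. As $t\to t_j$,

$$J_t\xi_\delta=\delta\big(\sigma_jD_jb+o(1)\big)+(t-t_j)\big(D_jw+o(1)\big).$$

Thus $|J_t\xi_\delta|\ge c(\delta+|t-t_j|)$ near $t_j$. Away from the times $t_j$ we have $|J_t\xi_\delta|\ge c$ for small $\delta$. In particular $\xi_\delta\notin\Sigma$.

We substitute $t=t_j+\delta\theta$ and use $P_{t_j}D_j=P_{t_0}$. Dominated convergence gives

$$\lim_{\delta\to0}\delta\,W_I(\xi_\delta)=P_{t_0}\sum_{j=0}^n\int\frac{\sigma_jb+\theta w}{|D_j(\sigma_jb+\theta w)|^3}\,d\theta.$$

The integral is over $\mathbb R$, or over a half-line if $t_j$ is an endpoint of $I$. Every summand has positive scalar product with $b$, and $P_{t_0}$ is injective, so the limit is not zero. Since $W_I$ is continuous at $\xi_\delta$, the claim follows. In particular $W_I\ne0$.

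*Step 4: Conclusion.*

The set of $t\in I$ for which $\Lambda_t$ differs from all $\tilde\Lambda_s$ is relatively open. If it is nonempty, it contains a time $t_0$ as in Step 2. By Step 1 for $\tilde J$, almost every $\xi_0\in\Lambda_{t_0}$ lies outside $\tilde\Sigma$, so $\tilde W_{\tilde I}$ is bounded near $\xi_0$. Together with Step 3 this excludes $W_I=\tilde W_{\tilde I}$. ∎

Next we show that a continuous matching of the planes of two solutions is very rigid.

**Proposition 3.3.** *Let $0\le\mathring f\in C^2_c$ and let $B,\tilde B$ be regular. Let $I\subset(0,\infty)$ be an open interval and let $U\subset\mathbb R^6$ be open and connected. Suppose that $\tau:I\times U\to[0,\infty)$ is continuous and*

$$\tilde\Lambda_{\tau(t,z)}(z)=\Lambda_t(z).$$

*Then $\tau=\tau(t)$ is a $C^1$ function of $t$ alone, $\sigma:=\dot\tau>0$, and*

$$\tilde Z_{\tau(t)}=\Gamma_t\circ Z_t\ \text{ on }U,\qquad\Gamma_t(x,v)=(Ax+a,\ Sx+Dv+p).$$

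*The matrices $A,S,D$ and the vectors $a,p$ are locally absolutely continuous functions of $t$, and*

$$\sigma=|\det A|^{2/3},\qquad A=\sigma D,\qquad\dot A=\sigma S,\qquad\dot a=\sigma p. \tag{3.2}$$

*For almost every $t$, all $x\in X_t(U)$ and all $v\in\mathbb R^3$ we have, with $y=Ax+a$,*

$$\dot Sx+\dot p=\sigma\tilde E(\tau,y)-DE(t,x)+\sigma\,(Sx+p)\times\tilde B(\tau,y), \tag{3.3}$$

$$(\dot D+S)v=\sigma\,(Dv)\times\tilde B(\tau,y)-D\big(v\times B(t,x)\big). \tag{3.4}$$

**Proof.** *Step 1: The matching comes from a transformation of space-time.*

Extend $\tilde Z_s$ to $s<0$ by free motion. By Proposition 2.4, $\Lambda_t(z)$ and $\tilde\Lambda_s(z)$ are $C^1$ maps into the Grassmannian. We saw above that $\partial_s\tilde\Lambda\ne0$. The implicit function theorem, applied to one coordinate of the matching equation, shows that $\tau\in C^1$.

Fix $t$, use $(x,v)=Z_t(z)$ as coordinates, and put $\Phi_s=(\Phi^x_s,\Phi^v_s):=\tilde Z_s\circ Z_t^{-1}$. Then $\partial_s\Phi^x_s=\Phi^v_s$. The hypothesis says that

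$$\partial_{(x,v)}\Phi_s\big|_{s=\tau}=\begin{pmatrix}A&0\\ *&D\end{pmatrix},\qquad\det A\det D=1,$$

where $A$ and $D$ may still depend on $(t,x,v)$. Differentiating $\partial_{v_i}\Phi_s^x|_{s=\tau}=0$ with respect to $v_j$ yields

$$\partial_{v_i}\partial_{v_j}\Phi^x_s\big|_{s=\tau}+De_i\,\partial_{v_j}\tau=0.$$

The first term is symmetric in $i,j$, and the columns $De_i$ are independent. Hence $\partial_v\tau=0$.

The differentials of the $C^1$ functions $\tau(t,z)$ and $\tilde X_{\tau(t,z)}(z)$ therefore vanish on $\{0\}\times\Lambda_t(z)$. This is the kernel of the differential of the $C^1$ submersion $(t,z)\mapsto(t,X_t(z))$. So locally there are $C^1$ functions $\hat\tau,y$ with

$$\tau(t,z)=\hat\tau(t,X_t(z)),\qquad\tilde X_{\tau(t,z)}(z)=y(t,X_t(z)). \tag{3.5}$$

*Step 2: The new time does not depend on $x$.*

Differentiating (3.5) in $t$ at fixed $z$ gives

$$\sigma\,\Phi^v=\partial_ty+\partial_xy\,v,\qquad\text{where }\ \sigma:=\partial_t\hat\tau+\partial_x\hat\tau\,v,\quad\Phi^v:=\Phi^v_{\hat\tau(t,x)}(x,v). \tag{3.6}$$

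We differentiate (3.6) in $v$, and the identity $\Phi^x_{\hat\tau(t,x)}(x,v)=y(t,x)$ in $x$. This gives

$$\sigma D+\Phi^v\,\partial_x\hat\tau=\partial_xy=A+\Phi^v\,\partial_x\hat\tau.$$

Thus $A=\sigma D$ and $\sigma^3=(\det A)^2>0$. The Jacobian matrix $L(t,x)$ of $(\hat\tau,y)$ satisfies

$$L\begin{pmatrix}1&0\\v&\mathrm{Id}\end{pmatrix}=\begin{pmatrix}1&0\\\Phi^v&\mathrm{Id}\end{pmatrix}\begin{pmatrix}\sigma&\partial_x\hat\tau\\0&A\end{pmatrix}.$$

Hence $(\det L)^2=\sigma^5$. The left-hand side does not depend on $v$, so $\partial_x\hat\tau=0$. As $U$ is connected, $\tau=\tau(t)$ and $\sigma=\dot\tau$.

*Step 3: The transformation is affine.*

Now $y(t,x)=\Phi^x_{\tau(t)}(x,v)$ has continuous second derivatives in $x$. By (3.6), $\Phi^v=\sigma^{-1}(\partial_ty+\partial_xy\,v)$ is affine in $v$. Along a characteristic, $\Phi^v$ takes the values $\tilde V_{\tau(t)}(z)$. Since $Z_t$ preserves volume, it follows that

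$$\partial_t\Phi^v+(v\cdot\partial_x)\Phi^v+(F\cdot\partial_v)\Phi^v=\sigma\big(\tilde E(\tau,y)+\Phi^v\times\tilde B(\tau,y)\big) \tag{3.7}$$

in the sense of distributions. All terms here are affine in $v$, except for the quadratic term $\sigma^{-1}\partial_x^2y[v,v]$. So $\partial_x^2y=0$.

Therefore $y=A(t)x+a(t)$ with $A,a\in C^1$, and $\Phi^v=Sx+Dv+p$ with coefficients as in (3.2). The local affine maps agree because $Z_t(U)$ is connected. Finally, (3.7) shows that $S,D,p$ are locally absolutely continuous. Its parts of degree zero and one in $v$ are (3.3) and (3.4). ∎

## 4 The set of recording initial data

Fix a nonempty, bounded, connected, open set $\Omega\subset\mathbb R^6$ and $k\in\{2,3,\dots,\infty\}$. Let $\mathcal D^k$ be the closure in $C^k_b(\mathbb R^6)$ of the nonnegative functions in $C_c^\infty(\Omega)$. This is a complete metric space, and its elements vanish outside $\Omega$. We define a class of fields $\mathbb F^k$ as follows.

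- If $k<\infty$, then $\mathbb F^k$ consists of all regular fields.
- If $k=\infty$, we fix one system of smooth coils, and $\mathbb F^\infty$ consists of the fields $B(u)$ with $u\in L^2(0,\infty;\mathbb R^N)$.

**Definition 4.1.** A datum $\mathring f\in\mathcal D^k$ is **recording** if the following holds for all $B,\tilde B\in\mathbb F^k$, all $t,s\ge0$ and all $z\in\Omega$.

**(R1)** If $\tilde f(s)=f(t)$ near $Z_t(z)$, then $\tilde Z_s(z)=Z_t(z)$.

**(R2)** If $\tilde Z_s\circ Z_t^{-1}$ is affine near $Z_t(z)$, then $\tilde W_s(z)=W_t(z)$.

To construct such data, we compute the response of a smooth solution to a small lump of charge.

**Proposition 4.2.** *Fix $0\le\mathring f^0\in C_c^\infty(\Omega)$, $z_0\in\Omega$, $0\le\eta\in C_c^\infty(\mathcal K_1(0))$, an integer $\kappa\ge3$ and $T,K>0$. Put*

$$r=6\kappa+27,\qquad h_\varepsilon(z)=\varepsilon^\kappa\eta\Big(\frac{z-z_0}\varepsilon\Big),\qquad\alpha=\varepsilon^{\kappa+4}.$$

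*There are $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $B$ be regular with $\|B\|_{L^2(0,T;W^{r+1,\beta})}\le K$, and let $\mathring f\in\mathcal D^2$ satisfy*

$$\|\mathring f-\mathring f^0-h_\varepsilon\|_{C^2_b}<\alpha\varepsilon. \tag{4.1}$$

*Denote by $f,Z$ and $f^0,Z^0$ the solutions and flows for the field $B$ and the data $\mathring f$ and $\mathring f^0$. Then for $t\le T$:*

(a) $\|f^0(t)\|_{C_b^r}+\|Z^0_t\|_{C_b^r(\Omega)}+|M_t(z_0)|+|M_t(z_0)^{-1}|\le C$,

(b) $\|f(t)-f^0(t)-h_\varepsilon\circ Z_t^{-1}\|_\infty\le C\alpha$,

(c) $\|Z_t-Z_t^0\|_{L^4(\Omega)}\le C\alpha\varepsilon^{3/4}$,

(d) $\big|Z_t(z_0)-Z^0_t(z_0)+\alpha M_t(z_0)\langle W_t(z_0),\eta\rangle\big|\le C\alpha\varepsilon^{1/2}$.

*Here $M_t$ and $W_t$ belong to the solution $f$.*

**Proof.** The bounds on $f^0$ and $Z^0$, and a $C^r_b$ bound on $E^0=E_{f^0}$, follow from Propositions 2.3 and 2.4. Put

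$$h(t)=h_\varepsilon\circ Z_t^{-1},\qquad q=f-f^0-h,\qquad\delta E=E-E^0=E_h+E_q.$$

*Step 1: Proof of (a), (b) and (c).* Let $[0,t^*]\subset[0,T]$ be the maximal interval on which $\|\delta E(t)\|_\infty\le\varepsilon$. For small $\varepsilon$ we have $t^*>0$. On this interval all characteristics from $\Omega$ stay in a fixed ball. The Lipschitz bound for the reference force and Gronwall's lemma give

$$|Z_t(z)-Z^0_t(z)|\le C\int_0^t|\delta E(s,X_s(z))|\,ds,\qquad z\in\Omega. \tag{4.2}$$

So $h(t)$ is supported in $\mathcal K_{C\varepsilon}(Z_t^0(z_0))$ and bounded by $C\varepsilon^\kappa$. This implies

$$|E_h(t,x)|\le C\alpha\big(1+|x-X^0_t(z_0)|/\varepsilon\big)^{-2},\qquad\|E_h(t)\|_{L^4}\le C\alpha\varepsilon^{3/4}.$$

Both $f$ and $h$ are constant along $Z$, so

$$q(t,Z_t(z))=q(0,z)-\int_0^t(\delta E\cdot\partial_vf^0)(s,Z_s(z))\,ds. \tag{4.3}$$

By (2.1) and (4.1) we get $\|q(t)\|_{L^4}\le C\alpha\varepsilon^{3/4}+C\int_0^t\|q(s)\|_{L^4}\,ds$. Gronwall's lemma and (2.1) now yield

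$$\|E_q(t)\|_\infty+\|\delta E(t)\|_{L^4}\le C\alpha\varepsilon^{3/4},\qquad\|\delta E(t)\|_\infty\le C\alpha. \tag{4.4}$$

Hence $t^*=T$ for small $\varepsilon$. Assertions (b) and (c) follow from (4.2)–(4.4). The data $\mathring f$ are uniformly bounded in $C^2_b$, and the supports of $f$ are now uniformly bounded. Proposition 2.4 with $r=2$ thus gives uniform $C^2$ bounds for $E$ and, locally, for $Z_t^{\pm1}$. This completes (a).

*Step 2: Proof of (d).* By (4.2) and (4.4), $\Delta(t):=Z_t(z_0)-Z^0_t(z_0)$ is $O(\alpha)$. Linearizing the vector field $(v,F)$ at $Z_t(z_0)$ gives

$$\dot\Delta=\dot M_tM_t^{-1}\Delta+\big(0,\delta E(t,X^0_t(z_0))\big)+O\big((1+\|B(t)\|_{C^2_b})\alpha^2\big).$$

Consequently

$$\Delta(t)=M_t\int_0^tP_s\,\delta E(s,X_s^0(z_0))\,ds+O(\alpha^2). \tag{4.5}$$

The contribution of $E_q$ is $O(\alpha\varepsilon^{3/4})$ by (4.4). For $E_h$, a change of variables gives

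$$E_h(s,X^0_s(z_0))=-\alpha\int\mathcal E(Y(\xi))\,\eta(\xi)\,d\xi,\qquad Y(\xi):=\frac{X_s(z_0+\varepsilon\xi)-X_s^0(z_0)}\varepsilon=J_s\xi+O(\varepsilon).$$

Each of $Y$ and $J_s$ consists of the first three components of a volume-preserving injection of $\mathcal K_1(0)$ into a fixed ball. So the integrals of $|Y(\xi)|^{-5/2}$ and $|J_s\xi|^{-5/2}$ over $\mathcal K_1(0)$ are uniformly bounded. By (2.2), replacing $Y(\xi)$ with $J_s\xi$ causes an error $O(\alpha\varepsilon^{1/2})$. Inserting this into (4.5) proves (d). ∎

**Theorem 4.3.** *For every $k\in\{2,3,\dots,\infty\}$, the recording data form a residual subset of $\mathcal D^k$.*

**Proof.** Let $\Omega_0\subset\Omega$ be countable and dense. Among the functions $0\le\eta\in C_c^\infty(\mathcal K_1(0))$ with $\eta(0)>0$, choose a countable set $\mathcal H$ that is dense in the supremum norm. We exhaust $\mathbb F^k$ by the increasing sets

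$$\mathbb F_n=\{B\in\mathbb F^k:\|B\|_{L^2(0,\infty;W^{6k+34,\beta})}\le n\}\quad(k<\infty),\qquad\mathbb F_n=\{B(u):\|u\|_{L^2}\le n\}\quad(k=\infty).$$

Let $z_0\in\Omega_0$, $\eta\in\mathcal H$ and $n\in\mathbb N$ with $\mathcal K_{1/n}(z_0)\subset\Omega$. Define $\mathcal O(z_0,\eta,n)$ as the set of $\mathring f\in\mathcal D^k$ such that, for all $B,\tilde B\in\mathbb F_n$ and $t,s\in[0,n]$:

(i) if $\tilde f(s)=f(t)$ on $\mathcal K_{1/n}(Z_t(z_0))$, then $|\tilde Z_s^{-1}(Z_t(z_0))-z_0|\le1/n$;

(ii) if $\tilde Z_s=\Gamma\circ Z_t$ on $\mathcal K_{1/n}(z_0)$ with $\Gamma$ affine, then $|\langle\tilde W_s(z_0)-W_t(z_0),\eta\rangle|\le1/n$.

A datum in all of these countably many sets is recording. Indeed, the hypothesis of (R1) or (R2) at $z$ also holds at all nearby points $z_0\in\Omega_0$. We let first $n\to\infty$ and then $z_0\to z$. For (R2) we also use that a locally integrable homogeneous kernel is determined by its integrals against $\mathcal H$.

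It remains to show that $\mathcal O(z_0,\eta,n)$ has dense interior. Let $0\le\mathring f^0\in C_c^\infty(\Omega)$ and a neighbourhood of it in $\mathcal D^k$ be given. If $k<\infty$, take $\kappa=k+1$. If $k=\infty$, the neighbourhood contains a $C^j_b$-ball of $\mathcal D^\infty$ around $\mathring f^0$ for some $j\ge2$, and we take $\kappa=j+1$.

In both cases $\mathring f^0+h_\varepsilon$ lies in the given neighbourhood for small $\varepsilon$, and $\mathbb F_n$ is bounded in $L^2(0,n;W^{r+1,\beta})$. So Proposition 4.2 applies with $T=n$. Condition (4.1) defines an open neighbourhood of $\mathring f^0+h_\varepsilon$ in $\mathcal D^k$. We show that it lies in $\mathcal O(z_0,\eta,n)$ for small $\varepsilon$. We use (2.3) with $\ell=\varepsilon^{1/6}\le1/n$, so that $\ell^{-3/2}=\varepsilon^{-1/4}$ and $\ell^r=\alpha\varepsilon^{1/2}$. All constants below are independent of $\varepsilon,\mathring f,B,\tilde B,t,s$.

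*Verification of (i).* The function $H=\tilde f^0(s)-f^0(t)$ is bounded in $C^r_b$. By the hypothesis and (b),

$$H=h_\varepsilon\circ Z_t^{-1}-h_\varepsilon\circ\tilde Z_s^{-1}+O(\alpha)\qquad\text{on }\mathcal K_{1/n}(Z_t(z_0)).$$

Its $L^4$ norm on this ball is $O(\varepsilon^{\kappa+3/2})$, so (2.3) gives $|H(Z_t(z_0))|\le C\varepsilon^{\kappa+5/4}$. Hence

$$h_\varepsilon\big(\tilde Z_s^{-1}(Z_t(z_0))\big)\ge\varepsilon^\kappa\eta(0)-C\varepsilon^{\kappa+5/4}>0.$$

Since $h_\varepsilon$ is supported in $\mathcal K_\varepsilon(z_0)$, this proves (i).

*Verification of (ii).* The linear part of $\Gamma$ is $\Gamma'=\tilde M_s(z_0)M_t(z_0)^{-1}$, which is bounded by (a). Thus $H=\tilde Z^0_s-\Gamma\circ Z^0_t$ has bounded derivatives of order $r$. On $\mathcal K_{1/n}(z_0)$ the hypothesis gives

$$H=\Gamma'(Z_t-Z^0_t)-(\tilde Z_s-\tilde Z^0_s).$$

By (c) and (2.3), $|H(z_0)|\le C\alpha\varepsilon^{1/2}$. On the other hand, (d) gives

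$$H(z_0)=\alpha\,\tilde M_s(z_0)\big\langle\tilde W_s(z_0)-W_t(z_0),\eta\big\rangle+O(\alpha\varepsilon^{1/2}).$$

So the bracket is $O(\varepsilon^{1/2})$, which proves (ii). ∎

**Comment.** For finite $k$, the set of recording data does not depend on the coils. For $k=\infty$ it may. In neither case does it depend on the currents or on the final time.

## 5 Injectivity of the control-to-state operator

### 5.1 Synchronization of two histories

Proposition 3.2 recovers the curve $\Lambda$ only as a set. To recover the order in which it was traversed, we apply (R2) again at intermediate times.

**Proposition 5.1.** *Let $\mathring f\in\mathcal D^k$ be recording, $B,\tilde B\in\mathbb F^k$, $T>0$ and $\tilde T\ge0$. Let $U\subset\Omega$ be nonempty, open and connected, and suppose that $\tilde f(\tilde T)=f(T)$ on $Z_T(U)$.*

(a) *There is a continuous function $\tau:[0,T]\to[0,\tilde T]$ with $\tau(0)=0$ and $\tau(T)=\tilde T$ for which the conclusions of Proposition 3.3 hold on $(0,T)\times U$.*

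(b) *Put $\phi=|A-\mathrm{Id}|+|a|+|S|+|p|$ and $d(t)=\|\tilde f(\tau(t))-f(t)\|_\infty$. There are $C>0$ and $\omega\in L^1(0,T)$, $\omega\geq1$, such that $|\sigma-1|+|D-\mathrm{Id}|\le C\phi$ and*

$$\phi(t)\le\int_0^t\omega\,(\phi+d)\,ds, \tag{5.1}$$

$$|B(t,x)-\sigma(t)\tilde B(\tau(t),x)|\le\omega(t)\phi(t)\qquad\text{for a.e. }t\text{ and all }x\in X_t(U). \tag{5.2}$$

**Proof.** (a) By (R1), $\tilde Z_{\tilde T}=Z_T$ on $U$. By (R2), $\tilde W_{\tilde T}(z)=W_T(z)$ for $z\in U$. Proposition 3.2 shows that $\tilde T>0$, and that every $(t,z)\in[0,T]\times U$ has a *partner* $s\in[0,\tilde T]$, meaning that $\tilde\Lambda_s(z)=\Lambda_t(z)$. Consider the relatively closed set

$$\mathcal R=\big\{(t,z,s)\in[0,T]\times U\times[0,\tilde T]:\ \tilde\Lambda_s(z)=\Lambda_t(z),\ \tilde W_s(z)=W_t(z)\big\}.$$

We claim that its projection to $[0,T]\times U$ is dense. Let $O\subset(0,T)\times U$ be open and nonempty. By (3.1), we can divide $[0,\tilde T]$ into finitely many closed intervals on each of which $s\mapsto\tilde\Lambda_s(z)$ is injective for all $z\in U$. The points of $O$ with a partner in a given interval form a relatively closed set. These finitely many sets cover $O$, so one of them contains a product $I'\times U'$ of an open interval and a ball.

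On this product the partner in the chosen interval is unique. It is continuous because its graph is closed. By Proposition 3.3, $\tilde Z_s\circ Z_t^{-1}$ is affine on $Z_t(U')$ for this partner $s$. Now (R2) gives $(t,z,s)\in\mathcal R$, which proves the claim.

Since $[0,\tilde T]$ is compact, $\mathcal R$ projects onto all of $[0,T]\times U$. By the first assertion of Proposition 3.2, the map $s\mapsto\tilde W_s(z)$ is injective. Hence $\mathcal R$ is the graph of a function $\tau(t,z)$ with $\tau(0,z)=0$ and $\tau(T,z)=\tilde T$. This function is continuous because $\mathcal R$ is closed. Proposition 3.3 applies to it.

(b) Fix $z_0\in U$. The map $\Gamma_t$ is determined by the value and the derivative of $\tilde Z_{\tau(t)}\circ Z_t^{-1}$ at $Z_t(z_0)$. So its coefficients extend continuously to $[0,T]$, with $\Gamma_0=\mathrm{id}$ and $\det A\det D=1$. In particular, $A$ stays in a compact set of invertible matrices. By (3.2), $\sigma$ and $D$ are smooth functions of $A$, and

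$$|\sigma-1|+|D-\mathrm{Id}|+|\dot A|+|\dot a|+|\dot D|+|y-x|\le C\phi,\qquad x\in X_t(U).$$

Put $\omega(t)=C\big(1+\|B(t)\|_{C^1_b}+\sigma(t)\|\tilde B(\tau(t))\|_{C^1_b}\big)$, where $C$ will be enlarged as needed. This function is integrable. By (2.1), $\|\tilde E(\tau(t))-E(t)\|_\infty\le Cd(t)$. Thus (3.3) gives

$$|\dot Sx+\dot p|\le\omega\,(\phi+d),\qquad x\in X_t(U).$$

The set $X_t(U)$ contains a ball around $X_t(z_0)$ whose radius does not depend on $t$. After enlarging $C$, the same bound therefore holds for $|\dot S|+|\dot p|$. As $\phi(0)=0$, this proves (5.1).

Similarly, (3.4) gives $|v\times(B(t,x)-\sigma\tilde B(\tau,x))|\le\omega\phi\,|v|$ for all $v\in\mathbb R^3$. This is (5.2). ∎

### 5.2 Determination of a field by a complete snapshot

**Theorem 5.2.** *Let $2\le k<\infty$ and let $\mathring f$ belong to the residual set of recording data in $\mathcal D^k$. Suppose that $B,\tilde B$ are regular fields, $T,\tilde T\ge0$, and*

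$$f_B(T)=f_{\tilde B}(\tilde T)\qquad\text{on }\mathbb R^6.$$

*Then $T=\tilde T$ and $f_B=f_{\tilde B}$ on $[0,T]$. Moreover, for almost every $t\in[0,T]$ we have $B(t,\cdot)=\tilde B(t,\cdot)$ on $X_t(\Omega)$, and in particular wherever $\rho(t,\cdot)>0$.*

**Proof.** There is nothing to prove if $T=\tilde T=0$. By symmetry we may assume $T>0$. We apply Proposition 5.1 with $U=\Omega$.

The bijection $\Gamma_t$ maps $Z_t(\Omega)$ onto $\tilde Z_{\tau(t)}(\Omega)$, and $\mathring f$ vanishes outside $\Omega$. Therefore $f(t)=\tilde f(\tau(t))\circ\Gamma_t$ on all of $\mathbb R^6$. Both solutions are Lipschitz in $z$ with bounded supports, so $d\le C\phi$.

Now (5.1) and Gronwall's lemma give $\phi=d=0$. Hence $\sigma=1$, $\tau(t)=t$ and $\tilde T=T$. The assertion on the fields is (5.2). ∎

**Comment.** Taking $\tilde B=B$ shows that $t\mapsto f_B(t)$ is injective for every regular field. A recording plasma can thus never be held exactly stationary, made periodic, or returned to its initial state by such a field.

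### 5.3 Determination of the currents by a local snapshot

For fixed coils it is enough to observe the neighbours of a single particle.

**Theorem 5.3.** *Let the coils be smooth and independent in an open set $G\subset\mathbb R^3$. Let $2\le k\le\infty$ and let $\mathring f$ belong to the residual set of recording data in $\mathcal D^k$. Let $T>0$, $\tilde T\ge0$, $u\in L^2(0,T;\mathbb R^N)$ and $\tilde u\in L^2(0,\tilde T;\mathbb R^N)$. Denote by $Z$ the flow belonging to $u$. Suppose that for some $z_0\in\Omega$ we have $X_t(z_0)\in G$ for all $t\in[0,T]$, and*

$$f_u(T)=f_{\tilde u}(\tilde T)\qquad\text{in a neighbourhood of }Z_T(z_0).$$

*Then $T=\tilde T$ and $u=\tilde u$ almost everywhere.*

*In particular, if $G=\mathbb R^3$, this conclusion holds as soon as the two snapshots agree on some open set on which they do not vanish identically.*

**Proof.** We apply Proposition 5.1 to a small ball $U$ around $z_0$. Choose $\varrho>0$ such that $\mathcal K_{2\varrho}(X_t(z_0))\subset X_t(U)\cap G$ for all $t\in[0,T]$. By independence, the continuous function

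$$(t,\theta)\mapsto\max_{|x-X_t(z_0)|\le\varrho}\Big|\sum_{i=1}^N\theta_im_i(x)\Big|$$

has a positive minimum on $[0,T]\times\{|\theta|=1\}$. Put $w(t)=\sigma(t)\tilde u(\tau(t))$. Then (5.2) implies

$$|u(t)-w(t)|\le C\omega(t)\phi(t)\qquad\text{for a.e. }t. \tag{5.3}$$

This controls the difference of the magnetic fields everywhere in space. The function $g(t)=\tilde f(\tau(t))$ solves

$$\partial_tg+\sigma v\cdot\partial_xg+\big(\sigma\tilde E(\tau)+v\times B(w)\big)\cdot\partial_vg=0,\qquad g(0)=\mathring f.$$

The derivative of $g-f$ along the characteristics of $f$ is therefore

$$(1-\sigma)\,v\cdot\partial_xg+\big(E-\sigma\tilde E(\tau)+v\times B(u-w)\big)\cdot\partial_vg.$$

The function $g$ is bounded in $C^1_b$ and has bounded support. With (2.1) and (5.3) we obtain

$$d(t)\le C\int_0^t\omega\,(\phi+d)\,ds.$$

We add (5.1) and apply Gronwall's lemma to get $\phi=d=0$. Hence $\tau(t)=t$, $\tilde T=T$ and, by (5.3), $u=w=\tilde u$.

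For the last assertion, note that every point with $f_u(T)>0$ lies in $Z_T(\Omega)$. ∎

### 5.4 Uniqueness of the optimal solution on arbitrary time intervals

As in [11], let $\mathbb U=\{u\in L^2(0,T;\mathbb R^N):\underline u_i\le u_i\le\overline u_i\}$ with square integrable bounds $\underline u_i\le0\le\overline u_i$. We minimize (1.3) over $\mathbb U$. The normalization $\|f_d\|_{L^p}=\|\mathring f\|_{L^p}$ of [11] is not imposed.

Let $\mathcal Y$ be either $L^2(\mathbb R^6)$ or the Banach space of $C^2$ functions supported in a fixed closed ball. In the second case the ball is to contain the supports of all $f_u(T)$, $u\in\mathbb U$.

**Corollary 5.4.** *Let the coils be smooth and independent in $\mathbb R^3$, let $\mathring f$ be recording, and let $T>0$ be arbitrary.*

(a) *The map $u\mapsto f_u(T)$ is a homeomorphism from $\mathbb U$, with the weak topology, onto its image in $L^2(\mathbb R^6)$.*

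(b) *For any fixed $\lambda_1,\dots,\lambda_N\ge0$ there is a residual set of targets $f_d\in\mathcal Y$ for which exactly one globally optimal control exists.*

(c) *Let $u^*\in\mathbb U$ and $\lambda_1=\dots=\lambda_N=\lambda$. For $\lambda=0$ and $f_d=f_{u^*}(T)$, the only optimal control is $u^*$. If $\lambda\downarrow0$ and $\|f_d^\lambda-f_{u^*}(T)\|^2_{L^2}=o(\lambda)$, then any globally optimal controls $u^\lambda$ for the targets $f^\lambda_d$ converge to $u^*$ strongly in $L^2$.*

**Proof.** (a) The set $\mathbb U$ is weakly compact and metrizable. By Proposition 2.3, $u_j\rightharpoonup u$ implies $f_{u_j}(T)\rightharpoonup f_u(T)$ in $L^2$. All these functions have the same norm, so the convergence is strong. Injectivity is Theorem 5.3.

(b) Since $\|f_u(T)\|_{L^2}$ does not depend on $u$, the optimal controls are the maximizers in

$$\Theta(f_d):=\max_{u\in\mathbb U}\Big(\langle f_u(T),f_d\rangle_{L^2}-\sum_{i=1}^N\frac{\lambda_i}2\|u_i\|_{L^2}^2\Big).$$

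The maximum exists by (a). The function $\Theta$ is convex and Lipschitz on the separable Banach space $\mathcal Y$, and the final state of any optimal control is a subgradient at $f_d$.

By Mazur's theorem [18, Thm. 1.20], a continuous convex function on a separable Banach space is Gâteaux differentiable on a residual set. At such a target all optimal controls have the same final state. By (a) they coincide.

(c) The first assertion follows from (a). The second is the usual argument for Tikhonov regularization, cf. [6]. Comparison with $u^*$ gives

$$\|f_{u^\lambda}(T)-f_d^\lambda\|_{L^2}^2+\lambda\|u^\lambda\|_{L^2}^2\le\lambda\|u^*\|_{L^2}^2+o(\lambda).$$

Thus $f_{u^\lambda}(T)\to f_{u^*}(T)$, and $u^\lambda\rightharpoonup u^*$ by (a). Also $\limsup\|u^\lambda\|_{L^2}\le\|u^*\|_{L^2}$, so the convergence is strong. ∎

### 5.5 Three counterexamples

**(a) Theorem 5.3 does not hold for every nonzero smooth datum.** We use a variant of the classical rigid rotor equilibrium. Put

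$$b=e_3\times x,\qquad\Upsilon=(|b|-3)^2+x_3^2,\qquad Q=\tfrac12|v-b|^2+\Upsilon.$$

Let $\Omega=\{Q<1\}$ and $G=\{\Upsilon<2\}$. Take $\mathring f=\varphi(Q)$, where $\varphi\geq0$ is smooth and positive exactly on $(-\infty,1)$. Then $\mathring f\in\mathcal D^\infty$, and its potential $\psi$ is smooth and axisymmetric.

Let $\chi\in C_c^\infty(\mathbb R^3)$ be axisymmetric, equal to one on $G$ and zero near the axis. Define

$$\Psi=\psi-\tfrac12|b|^2-\Upsilon,\qquad m_1=\nabla(\chi\Psi)\times\frac b{|b|^2},\qquad m_2=\chi b.$$

These fields are smooth, compactly supported and divergence-free. So they have the form (1.2) with $4\pi c_i=\nabla\times m_i$. They are independent in $G$, because there $m_1\perp m_2\ne0$, $|m_1|=|\nabla\Psi|/|b|$ and $\Delta\Psi=-4\pi\rho-8+6/|b|<0$.

On $G$ we have $b\cdot(v\times m_1)=-v\cdot\nabla\Psi$ and $b\cdot(v\times m_2)=0$. It follows that $Q=\frac12|v|^2+\psi-b\cdot v-\Psi$ is conserved along characteristics in $G$ if $u_1=1$, whatever $u_2$ is. Thus $f_u(t)=\mathring f$ for every $u_2\in L^2(0,T)$, and all particles stay in $G$. The second current leaves no trace.

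**(b) The Coulomb interaction is essential.** Drop $E_f$ from (1.1). Take one coil with $m_1=e_3$ on a ball that contains all trajectories from $\Omega$ up to time $T$. Since speeds are conserved, this ball can be chosen independently of the current. With $\theta(t)=\int_0^tu$ and $R(\theta)$ the rotation about $e_3$ by the angle $-\theta$, we have

$$Z_T(x,v)=\Big(x+\int_0^TR(\theta(t))\,v\,dt,\ R(\theta(T))\,v\Big).$$

For $u(t)=\cos(2\pi t/T)$ we have $\theta(T-t)=-\theta(t)$. So $u$ and $-u$ give the same final state for *every* datum in $\mathcal D^k$.

**(c) There is no analogue for general electric controls.** Let $a\in C_c^\infty((0,T);\mathbb R^3)$ and let $f$ solve (1.1) with $B=0$. Then $f(t,x-a(t),v-\dot a(t))$ solves the system with the uniform external electric field $\ddot a(t)$. For every datum, it has the same initial and final state as $f$. In the magnetic case such a motion of the frame is ruled out by (3.3), where the external field enters only through its product with the frame velocity $Sx+p$.
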